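# An Eyring–Kramers law for the escape of mini-batch SGD from minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long stochastic gradient descent (SGD) takes to leave the neighborhood of a minimum, up to a factor $1+o(1)$ as the learning rate tends to zero. Earlier rigorous results for SGD with general light-tailed noise give only the logarithm of such times. Our formula holds for the mini-batch recursion itself, in any dimension, with a non-quadratic loss and with noise that may be non-Gaussian, state-dependent and without a density. It covers exit across a slope and exit over a saddle, and the rescaled exit time is asymptotically exponential. We also prove the corresponding law for continuous SGD. Unlike the known Eyring–Kramers laws for non-reversible diffusions, ours assumes no smoothness of the quasi-potential and no non-degeneracy of the optimal paths. In the quadratic model of Ibayashi and Imaizumi, it gives a closed formula and corrects the dependence on sharpness.

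**Keywords:** Stochastic gradient descent · Flat minima · Exit time · Eyring–Kramers law

## 1 Introduction

One explanation for the success of SGD is that its noise drives it out of sharp minima sooner than out of flat ones (Zhu et al., 2019; Xie et al., 2021). The quantity behind this explanation is the mean exit time from a neighborhood of a minimum.

Ibayashi and Imaizumi (2021) studied this time through large deviations. For a quadratic loss and Gaussian noise with covariance proportional to the Hessian, their main theorems state upper and lower bounds on its exponential rate. Azizian et al. (2025) later found matching exponential rates for hitting times of SGD with general losses and noise. Results of this kind leave open a factor $e^{o(1/\eta)}$, where $\eta$ is the learning rate.

A formula that identifies this factor is called an Eyring–Kramers law. For non-reversible diffusions with no explicit invariant measure, such laws were proved only recently (Le Peutrec et al., 2025; Nectoux, 2026). They require isotropic noise and a globally smooth potential that solves the Hamilton–Jacobi equation. SGD generally has neither. It also moves by jumps, and its transition kernel on a finite data set is singular.

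In this paper we prove an Eyring–Kramers law for SGD. When the optimal exit paths are non-degenerate, it reads:

$$
\text{Theorem 2 (informal):}\qquad \text{mean exit time}=(1+o(1))\times\begin{cases}\mathsf K\sqrt\eta\,e^{V_0/\eta}&\text{across a slope},\\ \mathsf K\,e^{V_0/\eta}&\text{over a saddle}.\end{cases}
$$

Here $V_0$ is the least steepness of an exit path, and $\mathsf K$ is given in Corollary 1. The full theorem needs no non-degeneracy and expresses the answer as one surface integral.

The main idea is to avoid the quasi-potential at the saddle, where it can be singular. We carry an almost invariant density forward from the minimum and an exit probability backward from the boundary. We pair them on a surface where both are provably regular. A coupling of two runs with the same mini-batches then takes the place of elliptic regularity.

Section 2 sets up the problem and Section 3 describes the quasi-potential. Section 4 gives the main results, and Section 5 evaluates them in solvable cases. Sections 6 and 7 discuss earlier work. The longer proofs are in the appendices.

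## 2 Problem Formulation

**Notations:** Smooth means $C^\infty$. We write $f\sim g$ if $f/g\to1$ as $\eta\to0$. The letters $c,C$ denote positive constants that do not depend on $\eta$. The standard normal distribution function is $\Phi$.

### 2.1 Stochastic Gradient Descents

**Discrete SGD:** Let $L$ be a smooth loss on $\mathbb R^d$ and let $\xi_1,\xi_2,\dots$ be i.i.d. We study

$$
\theta_{k+1}=\theta_k+\eta X(\theta_k,\xi_{k+1}),\qquad \mathbb E X(x,\xi)=-\nabla L(x).\tag{1}
$$

Let $\Sigma(x)$ be the covariance of $X(x,\xi)$. Mini-batch SGD is the case $X=-\frac1B\sum_{i\in\xi}\nabla\ell_i$, where $\xi$ is a random batch of fixed size $B$. The Gaussian model is the case $X=-\nabla L+\Sigma^{1/2}\xi$ with $\xi$ standard normal. In both cases $\Sigma$ includes the factor $1/B$.

**Continuous SGD:** With a Wiener process $w_t$, this is the diffusion

$$
d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt\eta\,\Sigma(\theta_t)^{1/2}dw_t.\tag{2}
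$$

### 2.2 Mean Exit Time

Let $D$ be a bounded open set that contains a local minimum $\theta^*$.

**Definition 1 (Exit times).** For (1), put $T_D=\min\{k\ge0:\theta_k\notin D\}$ and $\nu=\eta T_D$. For (2), put $\tau=\inf\{t\ge0:\theta_t\notin D\}$ and $T_D=\tau/\eta$.

### 2.3 Setting and Basic Assumptions

**Assumption 1 (Smooth, light-tailed noise).** Near $\bar D$, the map $X(\cdot,\xi)$ is smooth and $|\partial^\alpha_xX(x,\xi)|\le C_\alpha R(\xi)$ for every multi-index $\alpha$, where $R\ge1$ and $\mathbb Ee^{cR^2}<\infty$.

**Assumption 2 (SGD can move in every direction).** For $x\in\bar D$ and $e\ne0$, we have $\mathbb P(e\cdot X(x,\xi)>0)>0$.

**Assumption 3 ($D$ is attracted to $\theta^*$).** The gradient flow from any point of $D$ stays in $D$ and converges to $\theta^*$. The critical points of $L$ in $\bar D$ are non-degenerate.

Assumption 1 holds for finitely many smooth losses $\ell_i$. For batches drawn with replacement, Assumption 2 says that $0$ is interior to the convex hull of the $\nabla\ell_i(x)$. Both hold in the Gaussian model when $\Sigma$ is smooth and positive definite.

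Assumption 2 implies $\Sigma\succ0$, and it is an open condition. We fix a bounded connected open set $\mathcal O\supset\bar D$ such that Assumptions 1 and 2 hold near $\bar{\mathcal O}$. We write $H^*=\nabla^2L(\theta^*)$ and define $\Pi\succ0$ by $H^*\Pi+\Pi H^*=\Sigma(\theta^*)$.

## 3 Large Deviation Theory for SGD

For discrete SGD, define

$$
\mathcal H(x,p)=\ln\mathbb Ee^{p\cdot X(x,\xi)},\qquad M(x,p)=\mathbb E\big[XX^\top e^{p\cdot X}\big].\tag{3}
$$

For continuous SGD, define $\mathcal H=-p\cdot\nabla L+\frac12p^\top\Sigma p$ and $M=\Sigma$. In both cases $\mathcal H$ is smooth, $\mathcal H(x,0)=0$ and $\nabla_p^2\mathcal H\succ0$. The sets $\{p:\mathcal H(x,p)\le0\}$ are bounded uniformly on $\mathcal O$.

**Definition 2 (Steepness).** The steepness of a Lipschitz path $\varphi$ in $\mathcal O$ is

$$
S(\varphi)=\int\sigma(\varphi_t,\dot\varphi_t)\,dt,\qquad \sigma(x,e)=\max\{p\cdot e:\mathcal H(x,p)\le0\}.
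$$

This is the parametrization-free form of the Freidlin–Wentzell action (Heymann and Vanden-Eijnden, 2008).

**Definition 3 (Quasi-potential).** Let $V(x,y)$ be the infimum of $S$ over paths from $x$ to $y$. Put

$$
V(x)=V(\theta^*,x),\qquad U(x)=\inf_{y\notin D}V(x,y),\qquad V_0=\min_{\partial D}V,\qquad G=V+U-V_0,
$$

with $U=0$ outside $D$.

These functions are locally Lipschitz. The function $G\ge0$ is the extra cost of exiting by way of a given point. The compact set $\mathcal I=\{x\in\bar D:G(x)=0\}$ carries the optimal exit paths, and $Z=\mathcal I\cap\partial D$ is the set of optimal exit points.

**Assumption 4 (Type of exit).** One of the following holds.

- **(R)** Near each point of $Z$, the set $D$ is one side of a smooth hypersurface whose outer unit normal $\mathbf n$ satisfies $\mathbf n\cdot\nabla L>0$.
- **(S)** Each point of $Z$ is a saddle of index one, near which $D$ is one side of its local stable manifold.

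Case (R) includes every bounded component of a strict sublevel set whose closure contains no critical point but $\theta^*$. Case (S) is the usual exit from a basin of attraction. In case (R), let $\beta(y)$ be the unique positive zero of $t\mapsto\mathcal H(y,t\mathbf n(y))$.

All the regularity that we need follows from these assumptions (Appendix A).

**Lemma 1.** *Under Assumptions 1–4, the following hold.*

*(a) $0<U\le V_0$ on $D$.*

*(b) $V$ is smooth and solves $\mathcal H(x,\nabla V)=0$ on an open set $\mathcal V$ that contains $\mathcal I$ in case (R) and $\mathcal I\setminus Z$ in case (S). The backward orbits of $v=\nabla_p\mathcal H(x,\nabla V)$ stay in $\mathcal V$ and converge to $\theta^*$. Moreover $\nabla^2V(\theta^*)=\Pi^{-1}$, and $v\cdot\nabla V>0$ on $\mathcal V\setminus\{\theta^*\}$.*

*(c) In case (R), $V>V_0$ outside $\bar D$, and $\nabla V=\beta\mathbf n$ on $Z$.*

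*(d) In case (S), near each $z\in Z$ there is a smooth $u$ with $\nabla u\neq0$, $D=\{u>0\}$, $\mathcal H(x,-u\nabla u)=0$, and $U=u^2/2$ on $D$. The field $\hat v=\nabla_p\mathcal H(x,-u\nabla u)$ has a hyperbolic sink at $z$.*

## 4 Mean Exit Time Analysis

We first build the escape rate from $V$ and $U$, and then state the theorems.

### 4.1 Computation of the Prefactor

Let $x_t$ be the orbit of $v$ with $x_0=x\in\mathcal V$. Define

$$
a(x)=\exp\int_{-\infty}^0\Big(\tfrac12\operatorname{tr}\big[M(\cdot,\nabla V)\nabla^2V\big]-\operatorname{div}v\Big)(x_t)\,dt.\tag{4}
$$

The integral converges because $\nabla v(\theta^*)=\Pi H^*\Pi^{-1}$, so that $x_t\to\theta^*$ exponentially fast and both terms equal $\operatorname{tr}H^*$ at $\theta^*$. We next choose a surface $Y$ and a weight $j$ on it.

**Exit across a slope.** In case (R), let $Y$ be a small neighborhood of $Z$ in $\partial D$. For continuous SGD put $j=\mathbf n\cdot\nabla L$. For discrete SGD put $j=\kappa/\beta$, where

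$$
\kappa(y)=\exp\Big(-\sum_{k\ge1}\frac1k\,\mathbb E\min\{1,e^{\beta(y)\zeta_k}\}\Big),\qquad \zeta_k=\sum_{i=1}^k\mathbf n(y)\cdot X(y,\xi_i).\tag{5}
$$

The expectation is at most $e^{k\mathcal H(y,\beta\mathbf n/2)}$, which decays geometrically. Hence $\kappa$ is positive and continuous.

**Exit over a saddle.** In case (S), fix $s<V_0$ close enough to $V_0$. Let $Y$ be a small neighborhood of $\mathcal I\cap\{V=s\}$ in $\{V=s\}$, with normal $\mathbf n=\nabla V/|\nabla V|$. Let $\hat x_t$ be the orbit of $\hat v$ with $\hat x_0=x$. Put $j=\sqrt\eta\,b\,(v\cdot\mathbf n)$, where

$$
b(x)=\lim_{t\to\infty}\frac1{\sqrt{\pi U(\hat x_t)}}\exp\Big(-\frac12\int_0^t\operatorname{tr}\big[M(\cdot,-\nabla U)\nabla^2U\big](\hat x_{t'})\,dt'\Big).\tag{6}
$$

The proof of Lemma 4 shows that the limit exists and is smooth and positive.

In both cases, the **escape rate** is the surface integral

$$
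r_\eta=\frac{e^{-V_0/\eta}}{(2\pi\eta)^{d/2}\sqrt{\det\Pi}}\int_Ya(y)\,j(y)\,e^{-G(y)/\eta}\,dy.\tag{7}
$$

On $Y$, the function $G$ is smooth and nonnegative, and it has a zero. Therefore

$$
c\le r_\eta e^{V_0/\eta}\le C\eta^{-d/2},\tag{8}
$$

and shrinking $Y$ changes $r_\eta$ only by a factor $1+o(1)$.

### 4.2 Main Results

Each dynamics is analyzed with its own $\mathcal H$ and $M$.

**Theorem 1 (Exit Time of Continuous SGD).** *Let $\Sigma$ be smooth and positive definite near $\bar D$, and let Assumptions 3 and 4 hold. Uniformly for $x$ in compact subsets of $D$,*

$$
\mathbb E_x[\tau]\sim r_\eta^{-1}\qquad\text{and}\qquad\mathbb P_x(r_\eta\tau>t)\to e^{-t}\quad(t>0).
$$

**Theorem 2 (Exit Time of Discrete SGD).** *Let Assumptions 1–4 hold. Uniformly for $x$ in compact subsets of $D$,*

$$
\mathbb E_x[\nu]\sim r_\eta^{-1}\qquad\text{and}\qquad\mathbb P_x(r_\eta\nu>t)\to e^{-t}\quad(t>0).
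$$

Laplace's method applied to (7) gives the form announced in the introduction.

**Corollary 1.** *Suppose also that the zeros of $G|_Y$ are non-degenerate minima. Then the mean exit time is equivalent to*

$$
\sqrt{2\pi\eta\det\Pi}\;\Bigg(\sum_{y\in\mathcal I\cap Y}\frac{a(y)\,j(y)}{\sqrt{\det\nabla^2(G|_Y)(y)}}\Bigg)^{-1}e^{V_0/\eta}.
$$

*In case (S), the factor $\sqrt\eta$ cancels against the one in $j$.*

Both theorems follow from an estimate over polynomially many steps, which we prove in Appendices B and C. From now on $m=\lceil\eta^{-8}\rceil$.

**Proposition 1.** *In the setting of either theorem, there is $K>8$ such that, with $n=\lfloor\eta^{-K}\rfloor$ and uniformly in $x\in D$,*

$$
\mathbb P_x(T_D\le n)\ge(1-o(1))\,n\eta r_\eta,\qquad\mathbb P_x(m<T_D\le n)\le(1+o(1))\,n\eta r_\eta.\tag{9}
$$

*Moreover, $\mathbb P_x(T_D\le n)\to0$ uniformly on compact subsets of $D$.*

*Proof of Theorems 1 and 2.* Put $\varepsilon=n\eta r_\eta$, which tends to zero by (8). The first bound in (9) and the Markov property give

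$$
\mathbb P_x(\eta r_\eta T_D>t)\le\big(1-(1-o(1))\varepsilon\big)^{\lfloor t/\varepsilon\rfloor}.
$$

The right side converges to $e^{-t}$ in $L^1(dt)$. Thus $\eta r_\eta\mathbb E_xT_D\le1+o(1)$.

For the converse, put $l=n-m$ and $g_i=\mathbb P_x(T_D>il)$. The second bound in (9), applied at time $il-m$, gives $g_i-g_{i+1}\le(1+o(1))\varepsilon g_{i-1}$ for $i\ge1$. Summing over $i$ yields

$$
g_1\le(1+o(1))\,\varepsilon\,(1+\mathbb E_xT_D/l).
$$

Since $g_1\to1$ and $l\sim n$, we obtain $\eta r_\eta\mathbb E_xT_D\to1$.

The tail function of $\eta r_\eta T_D$ and its upper bound now have integrals with the same limit. So the tail converges to $e^{-t}$ in $L^1$, and by monotonicity at every $t>0$. ∎

## 5 Validation in Solvable Cases

We first evaluate (7) in the model of Ibayashi and Imaizumi (2021). Let $\lambda_{\max}=\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $H^*$, and let $d_0$ be the multiplicity of $\lambda_{\max}$.

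**Corollary 2 (Sharpness).** *Let $L(x)=\frac12x^\top H^*x$ and $D=\{L<\Delta L\}$, with Gaussian noise of covariance $\Sigma=H^*/B$. Then $V_0=2B\Delta L/\lambda_{\max}$ and*

$$
\mathbb E[\nu]\sim\frac{V_0\,\Gamma(d_0/2)}{\kappa\,e^{B\Delta L}}\Big(\frac\eta{V_0}\Big)^{d_0/2}\prod_{i>d_0}\Big(1-\frac{\lambda_i}{\lambda_{\max}}\Big)^{1/2}e^{V_0/\eta},
$$

*where $\kappa=\exp\big(-2\sum_{k\ge1}k^{-1}\Phi(-\sqrt{2kB\Delta L})\big)$. The formula for $\mathbb E[\tau]$ has $4B\Delta L$ in place of $\kappa e^{B\Delta L}$.*

*Proof.* The function $B|x|^2$ solves the Hamilton–Jacobi equation, and its characteristics $\dot x=H^*x$ emanate from $0$. By (10) below, $V=B|x|^2$. Also $\Pi=I/(2B)$.

The set $Z$ is the sphere of radius $r=\sqrt{2\Delta L/\lambda_{\max}}$ in the top eigenspace. In eigencoordinates, $G=B\sum_{i>d_0}(1-\lambda_i/\lambda_{\max})x_i^2$ on $\partial D$.

For discrete SGD, the integrand of (4) is $B|H^*x|^2$, so $a=e^{BL}$. On $Z$ we have $\beta=2Br$, and $\beta\zeta_k$ is normal with mean $-4kB\Delta L$ and variance $8kB\Delta L$. This gives $\kappa$. For continuous SGD, $a=1$ and $j=\lambda_{\max}r$ on $Z$. Gaussian integration in the directions normal to $Z$ finishes the proof. ∎

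Next we ask whether the exit time depends on $B$ and $\eta$ only through $B/\eta$, as it does for continuous SGD.

**Corollary 3 (Batch size).** *Let $X$ be the average of $B$ independent copies of a single-sample field. Suppose that for $B=1$ Corollary 1 applies in case (S), with $\mathcal I\cap Y=\{y\}$, and gives $\mathbb E[\nu]\sim\mathsf Ke^{V_0/\eta}$. Let $(\gamma_t,p_t)$ be the Hamiltonian orbit through $(y,\nabla V(y))$ for $B=1$. Then, for each fixed $B$,*

$$
\mathbb E[\nu]\sim\mathsf K\exp\Big(\frac B\eta V_0-(B-1)J\Big),\qquad J=\frac12\int_{-\infty}^\infty\dot\gamma_t\cdot\dot p_t\,dt.
$$

*Proof.* The Hamiltonian for batch size $B$ is $B\mathcal H(x,p/B)$. Hence $V$, $U$ and $\Pi^{-1}$ are multiplied by $B$, while $v$ and $\hat v$ are unchanged. On $\{\mathcal H=0\}$ we have $M=\nabla_p^2\mathcal H+\nabla_p\mathcal H\,\nabla_p\mathcal H^\top$. The first term is divided by $B$ and the second is unchanged.

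Along the orbit, $\dot\gamma\cdot\dot p$ equals $v^\top\nabla^2V\,v$ for $t<0$ and $-\hat v^\top\nabla^2U\,\hat v$ for $t>0$. By (4) and (6), the product $ab$ is therefore multiplied by $B^{-1/2}e^{(B-1)J}$. The powers of $B$ cancel in Corollary 1. ∎

For $d=1$ and Gaussian noise, integration by parts gives $J=\frac12\int_{\theta^*}^z(L')^2(1/\Sigma)'\,dx$. This is nonzero when $\Sigma$ is strictly monotone. So scaling $\eta$ with $B$ preserves the exponent, but it can change the exit time by a factor exponential in $B$.

As a check, take continuous SGD with $d=1$, $\Sigma=1$ and $Z=\{z\}$ a saddle. Then $a=1$ and $b|v|=\sqrt{|L''(z)|/\pi}$. Corollary 1 gives the prefactor $\pi/\sqrt{L''(\theta^*)|L''(z)|}$. This is half of Kramers' transition prefactor, as it should be for reaching the top of the barrier.

## 6 Comparison with Existing Escape Analyses

| Study | Dynamics | Accuracy | Smooth quasi-potential assumed |
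|---|---|---|---|
| Ibayashi and Imaizumi (2021) | Gaussian SGD, quadratic loss | bounds on the exponent | no |
| Azizian et al. (2025) | mini-batch SGD | exponent | no |
| Bouchet and Reygner (2016) | diffusion | prefactor, formal | near the optimal path |
| Le Peutrec et al. (2025) | isotropic diffusion, slope | prefactor, full expansion | globally |
| Nectoux (2026) | isotropic diffusion, saddle | prefactor | globally |
| This paper | mini-batch and continuous SGD, slope and saddle | prefactor and limit law | no |

**Comparison on exit time.** To our knowledge, Theorem 2 is the first asymptotic equivalent for the exit time of mini-batch SGD with general light-tailed noise. Azizian et al. (2025) work on the exponential scale. They do treat several wells and degenerate critical sets, which we do not.

**Effect of sharpness.** For $H^*=\lambda I$, Theorems 2 and 3 of Ibayashi and Imaizumi (2021) assert that $\frac\eta B\ln(\text{mean exit time})\to2\Delta L/\sqrt\lambda$. By Corollary 2 the limit is $2\Delta L/\lambda$, so those statements fail for $\lambda\ne1$. The cause is that their steepness uses the inverse square root of the covariance in place of its inverse. For the diffusion, the corrected exponent already follows from Freidlin and Wentzell (2012), and it agrees with the scaling of Xie et al. (2021).

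**Regularity assumption.** The quasi-potential is typically singular near a saddle (Maier and Stein, 1997; see also Nectoux, 2026, Section 1.2.3). Nectoux assumes a drift $-\nabla f+\ell$ with $f$ smooth and $\ell\perp\nabla f$, and computes the transition time between two wells. We need no such decomposition. His drift need not be a gradient, so neither result contains the other.

**Discreteness.** The diffusion approximation can miss even the exponent. If $d=1$ and $X=-x\pm1$ with equal probabilities, then $\mathcal H=-px+\ln\cosh p$ is smaller than its Gaussian counterpart for $p\neq0$. When the exponents agree, the prefactors can still differ, as Corollaries 2 and 3 show.

## 7 Related Work

**Eyring–Kramers laws.** The reversible case is due to Bovier et al. (2004). Bony et al. (2015) and Landim and Seo (2018) treat chains with explicit invariant measures. Day (1983) proved the exponential exit law for diffusions. Formal prefactor computations for jump processes and noisy maps include Knessl et al. (1985), Reimann and Talkner (1995) and Grafke et al. (2021). Heavy-tailed noise leads to a different exit mechanism (Wang and Rhee, 2026).

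**Sources of the method.** Smoothness of the quasi-potential along minimizers goes back to Day and Darden (1985) for diffusions. We derive it from the Finsler theory of Li and Nirenberg (2005). The density in Lemma 6 is the classical WKB ansatz, justified for diffusions by Sheu (1986) and Day (1987). The Gaussian profile in Lemma 4 adapts the quasimodes of Bony et al. (2022). Pairing a density with an exit probability is familiar from transition path theory (E and Vanden-Eijnden, 2006). The constant (5) is an overshoot correction of the kind used in sequential analysis (Siegmund, 1985).

## 8 Conclusion

We found the mean and the limit law of the exit time of SGD, including the prefactor. The result is asymptotic in $\eta$, with the dimension and batch size fixed. It does not cover degenerate minima, exit through saddles of higher index, or noise that violates Assumption 2, as in interpolating networks.

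## References

- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos (2025). The global convergence time of stochastic gradient descent in non-convex landscapes. arXiv:2503.16398.
- J.-F. Bony, F. Hérau, L. Michel (2015). Tunnel effect for semiclassical random walks. *Anal. PDE* 8.
- J.-F. Bony, D. Le Peutrec, L. Michel (2022). Eyring–Kramers law for Fokker–Planck type differential operators. arXiv:2201.01660.
- F. Bouchet, J. Reygner (2016). Generalisation of the Eyring–Kramers transition rate formula to irreversible diffusion processes. *Ann. Henri Poincaré* 17.
- A. Bovier, M. Eckhoff, V. Gayrard, M. Klein (2004). Metastability in reversible diffusion processes I. *J. Eur. Math. Soc.* 6.
- M. Day (1983). On the exponential exit law in the small parameter exit problem. *Stochastics* 8.
- M. Day (1987). Recent progress on the small parameter exit problem. *Stochastics* 20.
- M. Day, T. Darden (1985). Some regularity results on the Ventcel–Freidlin quasi-potential function. *Appl. Math. Optim.* 13.
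- W. E, E. Vanden-Eijnden (2006). Towards a theory of transition paths. *J. Stat. Phys.* 123.
- M. Freidlin, A. Wentzell (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.
- T. Grafke, T. Schäfer, E. Vanden-Eijnden (2021). Sharp asymptotic estimates for expectations, probabilities, and mean first passage times in stochastic systems with small noise. arXiv:2103.04837.
- M. Heymann, E. Vanden-Eijnden (2008). The geometric minimum action method. *Comm. Pure Appl. Math.* 61.
- H. Ibayashi, M. Imaizumi (2021). Exponential escape efficiency of SGD from sharp minima in non-stationary regime. arXiv:2111.04004.
- C. Knessl, B. Matkowsky, Z. Schuss, C. Tier (1985). An asymptotic theory of large deviations for Markov jump processes. *SIAM J. Appl. Math.* 45.
- C. Landim, I. Seo (2018). Metastability of non-reversible random walks in a potential field, the Eyring–Kramers transition rate formula. *Comm. Pure Appl. Math.* 71.
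- D. Le Peutrec, L. Michel, B. Nectoux (2025). Eyring–Kramers formula for the mean exit time of non-Gibbsian elliptic processes: the non characteristic boundary case. arXiv:2509.17678.
- Y. Li, L. Nirenberg (2005). The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton–Jacobi equations. *Comm. Pure Appl. Math.* 58.
- R. Maier, D. Stein (1997). Limiting exit location distributions in the stochastic exit problem. *SIAM J. Appl. Math.* 57.
- B. Nectoux (2026). The Eyring–Kramers formula for non-Gibbsian diffusions in a double-well potential. arXiv:2612.22087.
- P. Reimann, P. Talkner (1995). Escape rates for noisy maps. *Phys. Rev. E* 51.
- S.-J. Sheu (1986). Asymptotic behavior of the invariant density of a diffusion Markov process with small diffusion. *SIAM J. Math. Anal.* 17.
- D. Siegmund (1985). *Sequential Analysis*. Springer.
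- F. Spitzer (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82.
- X. Wang, C.-H. Rhee (2026). First-exit time analysis for truncated heavy-tailed dynamical systems. arXiv:2602.07968.
- F. W. Wilson (1969). Smoothing derivatives of functions and applications. *Trans. Amer. Math. Soc.* 139.
- Z. Xie, I. Sato, M. Sugiyama (2021). A diffusion theory for deep learning dynamics. *ICLR*.
- Z. Zhu, J. Wu, B. Yu, L. Wu, J. Ma (2019). The anisotropic noise in stochastic gradient descent. *ICML*.

## Appendix A. Proof of Lemma 1

If $\psi$ is $C^1$ and $\mathcal H(\cdot,\nabla\psi)\le0$ along a path $\varphi$ from $x$ to $y$, then Definition 2 gives

$$
S(\varphi)\ge\psi(y)-\psi(x).\tag{10}
$$

Equality holds along characteristics, that is, when $\mathcal H(\cdot,\nabla\psi)=0$ and $\dot\varphi=\nabla_p\mathcal H(\varphi,\nabla\psi)$. In particular, gradient flow has zero steepness. For every small $c_0>0$, Taylor's formula gives

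$$
\mathcal H(x,c_0\nabla L)\le-\tfrac12c_0|\nabla L|^2\quad\text{on }\mathcal O.\tag{11}
$$

**Step 1: part (a).** Following the gradient flow shows that $U\le U(\theta^*)=V_0$.

Multiply $-\nabla L$ by a smooth nonnegative function that is positive exactly on $D$. The basin of $\theta^*$ for the new field is $D$. By the converse Lyapunov theorem (Wilson, 1969), there is a smooth proper $\psi:D\to[0,\infty)$ with $\psi(\theta^*)=0$ and $\nabla\psi\cdot\nabla L>0$ off $\theta^*$. A path from $x$ to $\partial D$ crosses the compact shell $\{\psi(x)+1\le\psi\le\psi(x)+2\}$. On this shell $\mathcal H(\cdot,\epsilon\nabla\psi)\le0$ for some $\epsilon>0$. By (10), $U(x)\ge\epsilon$.

**Step 2: near the minimum.** Let $x_0$ be a critical point of $L$ with invertible Hessian $H$. Then $(x_0,0)$ is a hyperbolic equilibrium of Hamilton's equations, with linearization

$$
\dot x=-Hx+\Sigma(x_0)p,\qquad\dot p=Hp.
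$$

Its stable and unstable manifolds are smooth, Lagrangian and contained in $\{\mathcal H=0\}$.

At $\theta^*$, the unstable space is $\{x=\Pi p\}$. The local unstable manifold is thus the graph of $\nabla\hat V$, where $\hat V(\theta^*)=0$ and $\nabla^2\hat V(\theta^*)=\Pi^{-1}$. Its characteristics emanate from $\theta^*$. By (10), leaving a small ball has a positive cost, and so $V=\hat V$ near $\theta^*$.

**Step 3: beyond the boundary in case (R).** Let $Y$ be a small neighborhood of $Z$ in $\partial D$. Since $\mathbf n\cdot\nabla_p\mathcal H(y,\beta\mathbf n)>0$, the method of characteristics gives a smooth solution of $\mathcal H(x,\nabla W)=0$ near $\bar Y$, with $W=0$ and $\nabla W=\beta\mathbf n$ on $\partial D$. Consider the collar swept out by the characteristics from $Y$ while $0\le W<\delta$. For small $\delta$, continuity gives $V\ge V_0+\delta$ on $\partial D\setminus Y$ and on the lateral side of the collar.

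Take a path from $\theta^*$ to $x\notin\bar D$ of steepness less than $V_0+\delta$. Its last visit to $\bar D$ is in $Y$, and by then it has paid at least $V_0$. Afterwards it reaches neither the lateral side nor, by (10), the top of the collar. Hence $x$ is in the collar, and the steepness is at least $V_0+W(x)$.

This has three consequences. First, $V>V_0$ outside $\bar D$. Second, for $s_1$ slightly above $V_0$, the set $\{V\le s_1\}$ is compact and contains no critical point but $\theta^*$. Third, if $y\in Z$ and $y'$ is slightly further along its characteristic, then $V(y')=V(y)+V(y,y')$.

**Step 4: along optimal paths.** Take $s_1$ as above in case (R), and any $s_1\in(0,V_0)$ in case (S). Put $F(x,e)=\sigma(x,e)-c_0\nabla L(x)\cdot e$. Away from critical points, $F(x,\cdot)$ is the support function of a smooth, positively curved convex body, which has $0$ in its interior by (11). So $F$ is a Finsler metric there.

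The $F$-distance from $\theta^*$ is $\varrho=V-c_0(L-L(\theta^*))$. For small $c_0$ it has a non-degenerate minimum at $\theta^*$. Choose $\epsilon$ so small that $\{\varrho\le2\epsilon\}$ lies in $\{V<s_1\}$ and in the region of Step 2. Then $\Omega=\{\varrho>\epsilon\}$ has a smooth boundary in $\mathcal O$.

Outside $\bar\Omega\cap\{V\le s_1\}$, interpolate convexly between $F$ and a larger complete Riemannian norm on $\mathcal O$. This gives a complete smooth Finsler metric. The distance from $\partial\Omega$ is still $\varrho-\epsilon$ on $\Omega\cap\{V<s_1\}$, because nearly optimal paths to such points stay in $\{V<s_1\}$.

We use the following result of Li and Nirenberg (2005, Sections 1.3 and 4). *For a smoothly bounded domain in a complete smooth Finsler manifold, the interior points of shortest paths from the boundary form an open set, on which the distance from the boundary is smooth.*

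Let $\mathcal V$ consist of these points in $\{V<s_1\}$, together with $\{\varrho<2\epsilon\}$. In case (S), take the union over $s_1$. Then $V$ is smooth on $\mathcal V$.

The triangle inequality gives $\mathcal H(x,\nabla V)\le0$, and along a shortest path $\nabla V\cdot\dot\varphi=\sigma(\varphi,\dot\varphi)$. Hence $\mathcal H(x,\nabla V)=0$, and $\dot\varphi$ is a positive multiple of $v$. This proves the claim on backward orbits.

Along these orbits, $(x,\nabla V)$ solves Hamilton's equations. The set $\{p=0\}$ is invariant, so $\nabla V\neq0$ off $\theta^*$ by Step 2. Strict convexity of $\mathcal H$ then gives $v\cdot\nabla V>0$.

Let $x\in\mathcal I\cap D\cap\Omega$ with $V(x)<s_1$. A small sphere around $x$ contains a point $x'$ with $U(x)=V(x,x')+U(x')$. Then

$$
V_0\le V(x')+U(x')\le V(x)+V(x,x')+U(x')=V_0.
$$

Thus $x$ is interior to a shortest path to $x'$, and $x\in\mathcal V$. Since $V<V_0$ on $\mathcal I\cap D$ by (a), we get $\mathcal I\setminus Z\subset\mathcal V$.

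In case (R), Step 3 gives $Z\subset\mathcal V$ in the same way. On $Z$, the gradient $\nabla V$ is nonzero, normal to $\partial D$, and a zero of $\mathcal H$. It therefore equals $\beta\mathbf n$. This proves (b) and (c).

**Step 5: near a saddle.** Let $e$ be a unit eigenvector of $\nabla^2L(z)$ with eigenvalue $-\mu<0$. The stable space at $(z,0)$ is the graph $p=-2\mu\,ee^\top x/(e^\top\Sigma(z)e)$. So the local stable manifold is the graph of $-\nabla\hat U$, where $\hat U(z)=0$ and $\nabla^2\hat U(z)$ is a positive multiple of $ee^\top$.

This manifold contains $\partial D\times\{0\}$ locally, so $\hat U$ and $\nabla\hat U$ vanish on $\partial D$. Hence $\hat U=u^2/2$ for a smooth defining function $u$ of $D$. The field $\hat v$ describes the flow on the stable manifold, so $z$ is a hyperbolic sink. Following $\hat v$ gives $U\le\hat U$.

Conversely, fix a small ball around $z$, and consider a path from $x\in D$ stopped at $\partial D$. If it stays in the ball, it costs at least $\hat U(x)$. Otherwise it meets the sphere at some $x'\in\bar D$ and costs at least $\max\{U(x'),c_0(L(x')-L(x))\}$. For $x$ close to $z$, this is bounded below by a positive constant. Indeed, $U>0$ in $D$, and $L>L(z)$ where the sphere meets $\partial D$. So $U=\hat U$ in $D$ near $z$. ∎

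## Appendix B. Proof of Proposition 1 for Discrete SGD

### B.1 Preliminaries

Call a quantity *negligible* if it is $O(e^{-C/\eta})$ for every $C$. Multiply $X$ by a cutoff equal to $1$ on $\mathcal O$, so that the bounds of Assumption 1 hold on $\mathbb R^d$. Then condition each $\xi_i$ on $R\le\eta^{-2/3}$. This changes the probabilities in Proposition 1 negligibly. Steps now have size $O(\eta^{1/3})$, and $x\mapsto x+\eta X(x,\xi)$ is a diffeomorphism.

Let $P$ be the transition operator of this chain, and $P^*$ its adjoint for Lebesgue measure. In the Taylor expansions below, coefficients and remainders are dominated by $Ce^{CR}$. We may therefore take expectations, and the conditioning changes each coefficient negligibly. In particular,

$$
Pe^{\psi/\eta}=e^{\psi/\eta}\big(e^{\mathcal H(\cdot,\nabla\psi)}+O(\eta)\big),\tag{12}
$$

with a constant that depends only on bounds for $\nabla\psi$ and $\nabla^2\psi$. If $\phi,\psi$ are smooth and $\mathcal H(\cdot,\nabla\psi)=0$, then

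$$
(P-I)(\phi e^{\psi/\eta})=\eta e^{\psi/\eta}\Big(\nabla_p\mathcal H(\cdot,\nabla\psi)\cdot\nabla\phi+\tfrac12\operatorname{tr}[M(\cdot,\nabla\psi)\nabla^2\psi]\,\phi+O(\eta)\Big).\tag{13}
$$

Put $D^-=\{\operatorname{dist}(\cdot,D^c)>\eta^2\}$ and $D^+=\{\operatorname{dist}(\cdot,D)<\eta^2\}$. Let $D'$ be any of $D^-,D,D^+$, and set

$$
f_n(x)=\mathbb P_x(T_{D'}\le n).
$$

Fix $K>8$, to be chosen in B.7. All statements below hold for small $\eta$, uniformly in $n\le\eta^{-K}$.

### B.2 A bound on the exponential scale

**Lemma 2.** *For each $\epsilon>0$, we have $f_n\le e^{-(U-\epsilon)/\eta}$ on $\mathbb R^d$.*

*Proof.* The set $D_\epsilon=\{U\ge\epsilon\}$ is compact in $D$. The triangle inequality gives $\mathcal H(\cdot,-\nabla U)\le0$ almost everywhere. By convexity, a mollification $U_\delta$ at scale $\delta$ satisfies $\mathcal H(\cdot,-\nabla U_\delta)\le C\delta$.

Put $\psi=-(1-\epsilon)U_\delta+\epsilon c_0L$. For small $\delta$ we have $\psi=-U+O(\epsilon)$. By (11) and convexity, $\mathcal H(x,\nabla\psi)<0$ for $x\in D_\epsilon$ with $|x-\theta^*|\ge\epsilon$. So (12) shows that $w=e^{\psi/\eta}$ satisfies $Pw\le w+e^{-(V_0-C\epsilon)/\eta}$ on $D_\epsilon$.

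At the exit from $D_\epsilon$ we have $w\ge e^{-C\epsilon/\eta}$. Optional stopping gives $f_n\le e^{C\epsilon/\eta}(e^{-U/\eta}+ne^{-V_0/\eta})$, which is trivially true outside $D_\epsilon$ as well. Now use $U\le V_0$ and rescale $\epsilon$. ∎

With Lemma 1(a), this proves the last claim of Proposition 1.

### B.3 Coupling by common mini-batches

Let $\mathbb B$ be a small ball around $\theta^*$ on which $L$ is strongly convex.

**Lemma 3.** *The following hold uniformly in the starting points.*

*(a) Outside an event of negligible probability, for every $k$ with $m\le k\le T_{D^+}$, at most $C\eta k$ of the points $\theta_0,\dots,\theta_{k-1}$ lie outside $\mathbb B$.*

*(b) If $(D_1,D_2)$ is $(D^-,D)$ or $(D,D^+)$, then for all $x,x'$,*

$$
\mathbb P_x(m<T_{D_2}\le n)\le\mathbb P_{x'}(T_{D_1}\le n)+\text{negligible}.
$$

*Proof.* (a) By Assumption 3, each critical point $z\ne\theta^*$ in $\bar D$ has a unit Hessian eigenvector $e$ with negative eigenvalue. Near each such $z$, replace $L$ by

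$$
\tilde L(x)=L(x)-\tfrac12\phi(|x-z|)\,(e\cdot(x-z))^2.
$$

Here $\phi$ decreases smoothly from a constant value $\phi_0$ near $0$ to zero, with $|t\phi'(t)|\le\epsilon$. Since $\int_0dt/t$ diverges, its support can be arbitrarily small.

Choose $\phi_0$ so that $\operatorname{tr}[\Sigma\nabla^2\tilde L](z)<0$. For small $\epsilon$ and small support,

$$
\nabla L\cdot\nabla\tilde L\ge|\nabla L|^2-C\phi_0|x-z|^3-C\epsilon|x-z|^2\ge\tfrac12|\nabla L|^2
$$

near $z$, and $\tilde L>L(\theta^*)$ on $\bar D\setminus\{\theta^*\}$. For $\Lambda=(\tilde L-L(\theta^*))^2$ we have

$$
(P-I)\Lambda=-\eta\nabla L\cdot\nabla\Lambda+\tfrac12\eta^2\operatorname{tr}[M(\cdot,0)\nabla^2\Lambda]+O(\eta^3).
$$

This is at most $-c\eta^2$ near each $z$, and at most $-c\eta$ away from critical points. At small distance $t$ from $\theta^*$, it is at most $-c\eta t^4+C\eta^2t^2+C\eta^3=O(\eta^3)$ from above. Hence

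$$
(P-I)\Lambda\le C\eta^3-c\eta^2\mathbf 1_{\mathbb B^c}\quad\text{on }D^+.
$$

The martingale part of $\Lambda(\theta_{k\wedge T_{D^+}})$ has bounded increments. By the exponential maximal inequality, it stays below $\eta^3k$ for all $k\ge m$, except with probability $e^{-c\eta^6m}$. This probability is negligible. Summing the drift inequality proves (a).

(b) We may assume $x,x'\in D^+$. Run both chains with the same $\xi_i$. One step multiplies $|\theta_k-\theta_k'|^2$, in conditional mean, by at most $1+C\eta$. When both chains are in $\mathbb B$, the factor is at most $1-c\eta$.

Let $N_k$ count the times before $k$ at which some chain is outside $\mathbb B$. Then $|\theta_k-\theta'_k|^2e^{c\eta k-C\eta N_k}$ is a nonnegative supermartingale. It stays below $e^{c\eta m/4}$ except with negligible probability.

Suppose that $m<k=T_{D_2}\le n<T'_{D_1}$. Off the exceptional events, (a) gives $N_k\le C\eta k$, and so $|\theta_k-\theta'_k|^2\le e^{-c\eta m/4}$. This is impossible, because $\theta_k\notin D_2$ and $\theta_k'\in D_1$ are at least $\eta^2$ apart. ∎

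### B.4 The exit probability near a saddle

**Lemma 4.** *In case (S), there is an open neighborhood $\mathcal Z$ of $Z$, independent of $K$, such that $f_n\le Ce^{-U/\eta}$ on $\mathcal Z\cap D$. For $n\ge m$, uniformly on compact subsets of $\mathcal Z\cap D$,*

$$
f_n\sim\sqrt\eta\,b\,e^{-U/\eta}.
$$

*Proof.* Fix $z\in Z$. Choose a positive definite quadratic form $Q$ in $x-z$ and a small $r>0$ such that $\hat v\cdot\nabla Q\le-cQ$ on $\{Q\le2r\}$. Let $T$ be the exit step from $D'\cap\{Q<r\}$. Put $q(x)=\mathbb P_x(\theta_T\notin D')$ and $g=e^{-u^2/2\eta}$. We take $\mathcal Z$ to be the union of the sets $\{Q<r/2\}$.

**Step 1: sub- and supersolutions.** For a smooth function $u_1$ and $\delta\in\mathbb R$, put

$$
\ell=u+\eta(u_1+\delta),\qquad h_\delta=2\Phi(-\ell/\sqrt\eta).
$$

With $\Upsilon=(\ell(x+\eta X)-\ell(x))/\eta$, we have exactly

$$
(P-I)h_\delta=-\sqrt{2\eta/\pi}\;e^{-\ell^2/2\eta}\,\mathcal R,\qquad \mathcal R=\mathbb E\int_0^\Upsilon e^{-\ell t-\eta t^2/2}dt.\tag{14}
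$$

The term of order zero in $\mathcal R$ is $(1-e^{\mathcal H(x,-u\nabla u)})/u=0$, also on $\{u=0\}$ by continuity. Expanding one order further gives

$$
\mathcal R=\eta\big(\hat v\cdot\nabla u_1-\tilde\mu(u_1+\delta)+\phi\big)+O(\eta^2),\qquad\tilde\mu=\mathbb E\int_0^{\nabla u\cdot X}te^{-ut}dt>0,\tag{15}
$$

where $\phi$ is smooth and does not depend on $u_1$ or $\delta$. Choose

$$
u_1(x)=\int_0^\infty\phi(\hat x_t)\exp\Big(-\int_0^t\tilde\mu(\hat x_{t'})\,dt'\Big)dt.
$$

This function is smooth, because all derivatives of $\hat x_t$ in $x$ decay exponentially at a hyperbolic sink. It solves $\hat v\cdot\nabla u_1-\tilde\mu u_1=-\phi$. For fixed $\delta>0$, it follows that on $\{Q<r\}$

$$
(P-I)h_\delta\ge0,\qquad(P-I)h_{-\delta}\le-c\eta^{3/2}g.
$$

Also $h_{\pm\delta}\le Cg$ on $D^+\cap\{Q\le2r\}$. Optional stopping for $h_{-1}$ therefore gives

$$
\mathbb E_x\sum_{k<T}g(\theta_k)\le C\eta^{-3/2}g(x).\tag{16}
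$$

**Step 2: exits that stay in $D'$.** For small $\epsilon>0$, we have $\mathcal H(x,-u\nabla u+\epsilon\nabla Q)\le-cQ$. By (12), the function $w=ge^{\epsilon Q/\eta}$ satisfies $Pw\le w$ where $Q\ge C\eta$. Hence $Pw\le w+Cg$ on $\{Q<r\}$.

If $\theta_T\in D'$, then $Q(\theta_T)\ge r$. For $x\in D$ with $Q(x)<r/2$, (16) thus gives

$$
\mathbb E_x[g(\theta_T);\theta_T\in D']\le e^{-\epsilon r/\eta}\big(w(x)+C\eta^{-3/2}g(x)\big)\le e^{-c/\eta}g(x).\tag{17}
$$

By Lemma 2 and the Markov property, $f_n\le q+e^{-c/\eta}g$ at such points. By Lemma 3(a), $\mathbb P_x(T>m)$ is negligible. So $f_n\ge q-\text{negligible}$ for $n\ge m$.

**Step 3: exits from $D'$.** If $\theta_T\notin D'$, then $u(\theta_T)\le C\eta^2$, so $h_{-\delta}(\theta_T)\ge1-o(1)$. Hence $q\le(1+o(1))h_{-\delta}$. This proves the first claim.

If moreover the last step has $R\le\eta^{-1/4}$, then $u(\theta_T)\ge-C\eta^{3/4}$, so $h_\delta(\theta_T)\le1+o(1)$. Larger steps are rare. Indeed, a step from $x'$ can leave $D'$ only if $|u(x')|\le C\eta R$, which implies $1\le e^{CR}g(x')$. By (16), the probability of leaving by a larger step is at most

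$$
C\eta^{-3/2}g(x)\,\mathbb E[e^{CR};R>\eta^{-1/4}]=O(\eta)\,g(x).
$$

Optional stopping for $h_\delta$ and (17) now give $h_\delta\le(1+o(1))q+O(\eta)g$.

Locally uniformly on $\{u>0\}$, the Gaussian tail expansion gives

$$
h_{\pm\delta}\sim\sqrt\eta\,\tilde b\,e^{\mp\delta u}g,\qquad\tilde b=e^{-uu_1}/\sqrt{\pi U}.
$$

Letting $\delta\to0$ proves the second claim with $\tilde b$ in place of $b$.

**Step 4: identification of $b$.** On $\{u>0\}$ we have $h_0=\sqrt\eta\,(\tilde b+\eta b_1+O(\eta^2))g$ with $b_1$ smooth. By (14) and (15), $(P-I)h_0=O(\eta^{5/2})g$. Comparison with (13) gives

$$
\hat v\cdot\nabla\tilde b=\tfrac12\operatorname{tr}[M(\cdot,-\nabla U)\nabla^2U]\,\tilde b.
$$

Since $\tilde b\sqrt{\pi U}\to1$ at $z$, integration along $\hat x_t$ shows that $\tilde b$ equals (6). ∎

### B.5 A bound with polynomial loss

In case (R), put $\mathcal I_0=\mathcal I$ and $\mathcal W=\mathbb R^d$. In case (S), the requirement on $s$ is that $\mathcal I\cap\{V\ge s\}\subset\mathcal Z$. It holds for $s$ near $V_0$, by Lemma 1(a). We then put $\mathcal I_0=\mathcal I\cap\{V\le s\}$ and $\mathcal W=\{V<s\}$. In both cases, let $\mathcal N$ be a small open neighborhood of $\mathcal I_0$ with compact closure in $\mathcal V$.

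**Lemma 5.** *There is an integer $A$, independent of $K$, such that $f_n\le C(n+1)\eta^{-A}e^{(V-V_0)/\eta}$ on $\mathcal O$.*

*Proof.* Outside $\mathcal N\cap D'$ we have $f_n\le Ce^{(V-V_0)/\eta}$. Off $D^-$, this holds because $V\ge V_0-C\eta^2$. On $\mathcal Z\cap D$ in case (S), it follows from Lemma 4 and $G\ge0$. At the remaining points $G\ge c$, and Lemma 2 applies.

On $\mathcal N$, Lemma 1(b) gives $cV\le|\nabla V|^2\le CV$. Put

$$
w=e^{\psi/\eta},\qquad\psi=V-A\eta\ln\Big(1+\frac V{2A\eta}\Big),\qquad t=\frac{A\eta}{V+2A\eta}\le\frac12.
$$

Then

$$
\nabla\psi=(1-t)\nabla V,\qquad\nabla^2\psi=(1-t)\nabla^2V+t\,\frac{\nabla V\nabla V^\top}{V+2A\eta}.
$$

Both are bounded uniformly in $A$ and $\eta$. Since $\mathcal H(x,\cdot)$ is locally strongly convex and vanishes at $0$ and $\nabla V$, we have $\mathcal H(x,\nabla\psi)\le-ctV$.

Where $V\ge2A\eta$, this is at most $-cA\eta/2$. So (12) gives $Pw\le w$ there, once $A$ is large. Elsewhere $w\le e^{2A}$ and $Pw\le(1+C\eta)w$. Thus $Pw\le w+1$ on $\mathcal N$.

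Finally, $c\eta^Ae^{V/\eta}\le w\le e^{V/\eta}$. Stopping at the exit from $\mathcal N\cap D'$ gives $f_n\le C\eta^{-A}e^{-V_0/\eta}(w+n)$, which proves the lemma. ∎

### B.6 The flux of an almost invariant density

Put $\rho_0=(2\pi\eta)^{-d/2}(\det\Pi)^{-1/2}\,a\,e^{-V/\eta}$.

**Lemma 6.** *There is a smooth $\rho$, supported in $\mathcal N$, with $0\le\rho\le2\rho_0$, $\rho\sim\rho_0$ uniformly near $\mathcal I_0$, $\int_{\mathcal W}\rho\to1$, and*

$$
\int_{\mathcal W}f_n\,|(P^*-I)\rho|=o(\eta r_\eta).\tag{18}
$$

*Proof.* With $\Psi=\mathrm{id}+\eta X(\cdot,\xi)$, we have $P^*\rho=\mathbb E[(\rho\circ\Psi^{-1})\det\nabla\Psi^{-1}]$. For smooth $\alpha$ and any $N$, Taylor expansion gives, locally uniformly on $\mathcal V$,

$$
e^{V/\eta}(P^*-I)(\alpha e^{-V/\eta})=\sum_{i=1}^{N+1}\eta^i\mathcal T_i\alpha+O(\eta^{N+2}).
$$

The $\mathcal T_i$ are differential operators with smooth coefficients. The term of order zero vanishes because $\mathcal H(\cdot,\nabla V)=0$. By duality with (13),

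$$
\mathcal T_1\alpha=-\operatorname{div}(\alpha v)+\tfrac12\operatorname{tr}[M(\cdot,\nabla V)\nabla^2V]\,\alpha.
$$

If $\phi$ is smooth and $\phi(\theta^*)=0$, then $\tilde\phi(x)=\int_{-\infty}^0\phi(x_t)dt$ solves $v\cdot\nabla\tilde\phi=\phi$. It is smooth on $\mathcal V$, because $x_t-\theta^*$ and all its derivatives in $x$ decay exponentially. In particular, $a$ is smooth, $\mathcal T_1a=0$, and $\mathcal T_1(a\tilde\phi)=-a\phi$.

We add corrections by induction. Suppose that $\alpha=a+\dots+\eta^{i-1}a_{i-1}$ leaves the residual $\eta^{i+1}a\phi+O(\eta^{i+2})$. Multiply $\alpha$ by a cutoff equal to $1$ near $\theta^*$. Since $P^*$ preserves mass, $(P^*-I)(\alpha e^{-V/\eta})$ then has integral zero. Laplace's method forces $\phi(\theta^*)=0$. So $a_i=a\tilde\phi$ removes the leading residual.

Take $N=d+A+\lceil K\rceil$. Let $0\le\chi\le1$ be a cutoff supported in $\mathcal N$ and equal to $1$ near $\mathcal I_0$. Put

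$$
\rho=\chi\rho_0\Big(1+\sum_{i=1}^N\eta^ia_i/a\Big).
$$

Its mass on $\mathcal W$ tends to $1$ by Laplace's method. By Lemma 5, a neighborhood of $\mathcal I_0$ contributes $O(\eta^2e^{-V_0/\eta})$ to (18). On the rest of $\mathcal W\cap\mathcal N$ we have $G\ge c$, using Lemma 1(c) in case (R). By Lemma 2, that part contributes $O(e^{-(V_0+c)/\eta})$. Both are $o(\eta r_\eta)$ by (8). ∎

**Lemma 7.** *For $m\le n\le\eta^{-K}-1$, we have $\int_{\mathcal W}\rho\,(f_{n+1}-f_n)\sim\eta r_\eta$.*

*Proof.* In each case we write the left side as

$$
\eta\int_Y\rho_0\,e^{-U/\eta}j_\eta\,dy+o(\eta r_\eta),\qquad|j_\eta|\le Cj.
$$

The normalized measures $e^{-G/\eta}dy$ on $Y$ concentrate on $\mathcal I\cap Y$. So it suffices to show that $j_\eta(y_\eta)/j(y_\eta)\to1$ along all sequences with $\eta\to0$, $y_\eta\to y\in\mathcal I\cap Y$, and $n$ in the stated range.

**Case (S).** On $\mathcal W$ we have $f_{n+1}=Pf_n$. Therefore

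$$
\int_{\mathcal W}\rho\,(f_{n+1}-f_n)=\int_{\mathcal W}f_n\,(P^*-I)\rho+\int\rho(x)\,\mathbb E_x\big[(\mathbf 1_{\mathcal W}(x)-\mathbf 1_{\mathcal W}(\theta_1))f_n(\theta_1)\big]dx.
$$

The first term is covered by (18). The second involves only steps across $\{V=s\}$. By Lemma 2, points outside a normal tube over $Y$ contribute $O(e^{-(V_0+c)/\eta})$.

In the tube, write $x=y_\eta+\eta t\mathbf n(y_\eta)$, so that $dx=\eta(1+O(\eta|t|))\,dt\,dy_\eta$. The integrand vanishes unless $|t|\le CR$. By Lemma 4, the ratio

$$
\frac{\rho(x)f_n(\theta_1)}{\sqrt\eta\,\rho_0(y_\eta)e^{-U(y_\eta)/\eta}}
$$

is then at most $Ce^{CR}$. It converges to $b\,e^{-t\mathbf n\cdot\nabla G-\nabla U\cdot X}$, evaluated at $y$. Since $\nabla G(y)=0$, this limit is $b\,e^{\nabla V\cdot X}$.

For almost every $t$, the difference of indicators tends to $\mathbf 1_{t<0}-\mathbf 1_{t+\mathbf n\cdot X<0}$, whose integral in $t$ is $\mathbf n\cdot X$. Dominated convergence gives

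$$
j_\eta(y_\eta)/\sqrt\eta\to b\,\mathbb E[\mathbf n\cdot X\,e^{\nabla V\cdot X}]=b\,(v\cdot\mathbf n).
$$

**Case (R).** On $\mathbb R^d$ we have $f_{n+1}=Pf_n+\mathbf 1_{\mathbb R^d\setminus D'}\,P(1-f_n)$. By (18), it remains to evaluate

$$
\int_{\mathbb R^d\setminus D'}\rho(x)\,\mathbb P_x(\theta_1,\dots,\theta_{n+1}\in D')\,dx.
$$

By Lemma 1(c), only a small normal tube over $Y$ matters. Write $x=y_\eta+\eta t\mathbf n(y_\eta)$, where now $t\ge-\eta$. The ratio $\rho(x)/\rho_0(y_\eta)$ is at most $Ce^{-ct}$ and converges to $e^{-\beta t}$.

Let $\bar\zeta=\sup_{k\ge1}\zeta_k$ for the walk (5) at $y$. We claim that, for all but countably many $t>0$,

$$
\mathbb P_x(\theta_1,\dots,\theta_{n+1}\in D')\to\mathbb P(t+\bar\zeta<0).\tag{19}
$$

Let $\mathsf d$ be the signed distance to $\partial D$, positive outside. For fixed $k_0$, the vector $(\mathsf d(\theta_k)/\eta)_{k\le k_0}$ converges in law to $(t+\zeta_k)_{k\le k_0}$. It remains to exclude later visits to the complement of $D'$.

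On a small ball around $y$, (12) gives $Pe^{\alpha\mathsf d/\eta}\le e^{-2c}e^{\alpha\mathsf d/\eta}$ for some $\alpha,c>0$, because $\mathbf n\cdot\nabla L>0$. For small $\epsilon$, the law of large numbers for $\sum R(\xi_i)$ keeps the chain in this ball for $\lfloor\epsilon/\eta\rfloor$ steps, with probability tending to $1$. For each such step $k$, the probability that this happens and $\alpha\mathsf d(\theta_k)\ge-c\eta k$ is at most $e^{\alpha t-ck}$.

Thus, up to probability $Ce^{-ck_0}+o(1)$, the chain is in $D'$ for $k_0<k\le\epsilon/\eta$ and ends this period in a fixed compact subset of $D$. From there, Lemma 2 makes an exit within $\eta^{-K}$ steps have probability $o(1)$. Letting $k_0\to\infty$ proves (19). Hence

$$
j_\eta(y_\eta)\to\int_0^\infty e^{-\beta t}\,\mathbb P(t+\bar\zeta<0)\,dt=\beta^{-1}\mathbb E(1-e^{\beta\bar\zeta})^+.
$$

To identify this limit, let $0<t<\beta$, so that $\mathbb Ee^{t\zeta_1}<1$. Spitzer's (1956) identity states that

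$$
\mathbb Ee^{t\bar\zeta^+}=\exp\sum_{k\ge1}k^{-1}\big(\mathbb Ee^{t\zeta_k^+}-1\big).
$$

The variable $\bar\zeta$ is the sum of $\zeta_1$ and an independent copy of $\bar\zeta^+$. Also $1-\mathbb Ee^{t\zeta_1}=\exp(-\sum_kk^{-1}\mathbb Ee^{t\zeta_k})$. Therefore

$$
\mathbb E(1-e^{t\bar\zeta})^+=(1-\mathbb Ee^{t\zeta_1})\,\mathbb Ee^{t\bar\zeta^+}=\exp\Big(-\sum_{k\ge1}k^{-1}\mathbb E\min\{1,e^{t\zeta_k}\}\Big).
$$

As $t\uparrow\beta$, dominated convergence gives $\mathbb E(1-e^{\beta\bar\zeta})^+=\kappa$. ∎

### B.7 Completion of the proof

Take $K=d+A+10$ and $n=\lfloor\eta^{-K}\rfloor$. Lemma 5 and (8) give $\int_{\mathcal W}\rho f_m=o(n\eta r_\eta)$. Summing Lemma 7, we obtain for each choice of $D'$

$$
\int_{\mathcal W}\rho f_n\sim\int_{\mathcal W}\rho\,(f_n-f_m)\sim n\eta r_\eta.
$$

By Lemma 3(b), for all $x,x'$ and up to negligible errors,

$$
\mathbb P_x(T_D\le n)\ge\mathbb P_{x'}(m<T_{D^+}\le n),\qquad\mathbb P_x(m<T_D\le n)\le\mathbb P_{x'}(T_{D^-}\le n).
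$$

Integrating over $x'\in\mathcal W$ against $\rho$ proves (9). ∎

## Appendix C. Proof of Proposition 1 for Continuous SGD

Cut off the coefficients outside $\mathcal O$ and measure time in units of $\eta$. The generator becomes

$$
\mathcal A=-\eta\nabla L\cdot\nabla+\tfrac12\eta^2\operatorname{tr}[\Sigma\nabla^2].
$$

In Appendix B, replace $P-I$ by $\mathcal A$ and sums over steps by time integrals. Direct differentiation gives $\mathcal Ae^{\psi/\eta}=e^{\psi/\eta}(\mathcal H(\cdot,\nabla\psi)+O(\eta))$. It also gives (13) and the expansion in Lemma 6, with $M=\Sigma$. So Lemmas 2, 5 and 6 have the same proofs, with Dynkin's formula for the stopping arguments. The other three lemmas change as follows.

**Lemma 3.** Drive both processes by the same Wiener process. The martingale in (a) has quadratic variation at most $Ck$, so the same maximal inequality holds. Since $\Sigma^{1/2}$ is Lipschitz, Itô's formula gives the supermartingale in (b).

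**Lemma 4.** Formula (14) holds with

$$
\mathcal R=-\nabla L\cdot\nabla\ell-\tfrac12\ell\,\nabla\ell^\top\Sigma\nabla\ell+\tfrac12\eta\operatorname{tr}[\Sigma\nabla^2\ell].
$$

This gives (15) with $\tilde\mu=\frac12\nabla u^\top\Sigma\nabla u$ and $\phi=\frac12\operatorname{tr}[\Sigma\nabla^2u]$. The rest is unchanged, except that Step 3 has no overshoot to control.

**Lemma 7.** Let $\mathsf d$ be the signed distance to $\partial D$ in case (R), and to $\{V=s\}$ in case (S). Let $\omega$ decrease smoothly from $1$ on $(-\infty,-2]$ to $0$ on $[-1,\infty)$. We use $\rho'=\rho\,\omega(\mathsf d/\eta)$ in place of $\rho\mathbf 1_{\mathcal W}$. It is smooth and compactly supported in $D'\cap\mathcal W$, and its mass tends to $1$.

Inside $D'$, the function $f_n$ solves the backward equation $\partial_nf_n=\mathcal Af_n$. Hence $\partial_n\int\rho'f_n=\int f_n\mathcal A^*\rho'$. By the product rule,

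$$
\mathcal A^*\rho'=\omega\,\mathcal A^*\rho+\rho\big(-\omega'\,v\cdot\mathbf n+\tfrac12\omega''\,\mathbf n^\top\Sigma\mathbf n\big)+O(\eta)\rho_0\mathbf 1_{\mathcal N\cap\{-2\eta\le\mathsf d\le-\eta\}}.
$$

The first term is covered by (18). For the others, only the tube over $Y$ matters, by Lemma 2. Write $x=y_\eta+\eta t\mathbf n(y_\eta)$ with $t\in[-2,-1]$. The ratio

$$
\frac{\rho(x)f_n(x)}{\rho_0(y_\eta)e^{-U(y_\eta)/\eta}}
$$

is at most $Cj$. Let $y_\eta\to y\in\mathcal I\cap Y$. In case (S), the ratio is equivalent to $\sqrt\eta\,b(y)$, by Lemma 4 and $\nabla G(y)=0$.

In case (R), $\mathsf d(\theta)/\eta$ converges on bounded time intervals to a Brownian motion started at $t$, with drift $-\mathbf n\cdot\nabla L$ and variance $\mathbf n^\top\Sigma\mathbf n$. This motion reaches $0$ with probability $e^{\beta t}$. Late exits are excluded as in (19), by the maximal inequality for $e^{\alpha\mathsf d(\theta_k)/\eta+2ck}$. So $f_n(x)\to e^{\beta t}$, and the ratio tends to $1$.

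In both cases the leading term does not depend on $t$. We have $\int\omega'=-1$ and $\int\omega''=0$, and $v\cdot\mathbf n=\mathbf n\cdot\nabla L$ on $Z$ in case (R). It follows that $\partial_n\int\rho'f_n\sim\eta r_\eta$ for $m\le n\le\eta^{-K}$. Integrating in $n$ and arguing as in B.7 proves Proposition 1. ∎
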